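# THE LEAST MAXIMUM SAMPLE SIZE FOR SEQUENTIAL SELECTION OF A NEAR-BEST NORMAL MEAN

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

Independent observations can be taken on $k\ge 2$ normal populations $\Pi_1,\dots,\Pi_k$ with unknown means $\mu_1,\dots,\mu_k$ and a common known variance, which we set equal to 1. The experiment ends with the choice of a population $\Pi_J$. Given $\delta>0$ and $\varepsilon>0$, we impose the requirement of Fabian [5] and Kao and Lai [11]:

$$\text{(PCS 2)}\qquad P_\mu(\mu_J>\max_i\mu_i-\delta)\ \ge\ 1-\varepsilon\quad\text{for every }\mu .$$

We say that a procedure has *size* $N$ if it takes at most $N$ observations in total, whatever the data. This is the number of observations for which the experimenter must budget. Let $N^*(\varepsilon)$ be the least size of any procedure satisfying PCS2, with arbitrary sampling, stopping and selection rules. Write $a=-\log\varepsilon$, and let $\underline c_k$ and $\bar c_k$ be the lower and upper limits of $\delta^2N^*(\varepsilon)/a$ as $\varepsilon\to0$ with $k$ and $\delta$ fixed. Bechhofer's [2] single-stage procedure gives $\bar c_k\le4k$.

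Jennison, Johnstone and Turnbull [10] (hereafter JJT) studied the average sample number (ASN) in this limit, for procedures which, like Paulson's [14], eliminate populations by pairwise comparisons. They compared "vector at a time" (VT) sampling, in which all surviving populations are sampled equally, with adaptive sampling. As the means approach equality their optimal constants tend to $4k$ and $2(\sqrt{k-1}+1)^2$ respectively. Their adaptive procedures were designed for Bechhofer's weaker requirement, but the second constant is also the optimal one for the ASN under PCS2 (Degenne and Koolen [3], Garivier and Kaufmann [6]). It is therefore a lower bound for $\underline c_k$. The saving comes from sampling the eventual winner heavily, and JJT point out that the effort is wasted if the favoured population is later eliminated. We ask how much of the saving can be guaranteed for all data, and whether adaptive sampling is needed to obtain it.

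Procedures of bounded size have since been studied as "fixed budget" procedures. Even-Dar, Mannor and Mansour [4] showed that a size of order $ka/\delta^2$ suffices for PCS2. Zhao et al. [16] gave error bounds for sequential halving, up to constants in the exponent. Hassidim, Kupfer and Singer [8] obtained what corresponds to the leading term $2k$, with a matching lower bound for elimination procedures, in the opposite regime where $k\to\infty$ and $k\ge1/\varepsilon$. For identification of the exact best population, Komiyama, Tsuchiya and Honda [13] express minimax error exponents through games on batch means, and Goldberger [7] shows that for $k\ge3$ no procedure matches the best fixed allocation at every $\mu$. Elimination on a fixed schedule is due to Audibert, Bubeck and Munos [1]. Its error exponents for the exact best population are studied in [9], [12] and [15].

In Section 2 we solve the asymptotic problem for every $k$ within the class of VT elimination procedures. We allow all elimination rules, not only pairwise ones. The least size is asymptotic to $2s_k^2a/\delta^2$, where $s_k^2=2k$ for $k\le8$ and

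$$s_k=\Big\{\frac{(k-m)(m+1)}{m}\Big\}^{1/2}+1+\sum_{r=3}^{m}\frac1{\sqrt{r(r-1)}}\qquad(k\ge8), \tag{1.1}$$

with $m$ the largest integer such that $m^2+m-1\le k$. An explicit schedule attains the bound.

In Section 3 we remove all restrictions on the procedure. We prove that

$$\underline c_k\ \le\ \bar c_k\ \le\ 2s_k^2\ \le\ 1.04\,\underline c_k\qquad\text{for every }k\ge2. \tag{1.2}$$

Thus, in the limit $\varepsilon\to0$, no sampling rule improves on that schedule by as much as four per cent. We also show that, as $k\to\infty$, both $\underline c_k$ and $\bar c_k$ equal

$$2\Big\{\sqrt k+1+\tfrac12\log(k/4)+o(1)\Big\}^2. \tag{1.3}$$

The logarithmic term is the price of making JJT's saving certain. For $k=3,4,5$ we determine $N^*(\varepsilon)$ to within a bounded number of observations. For fixed $k\ge6$ we give bounds on the unrestricted constant, and not its exact value.

## II. CLOSED ELIMINATION PROCEDURES WITH VECTOR AT A TIME SAMPLING

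### 2.1 *The Class of Procedures*

At each stage of a *VT elimination procedure* one observation is taken on every surviving population. Before and after any stage, populations may be eliminated by an arbitrary, possibly randomized, rule based on all the data. An eliminated population is neither sampled again nor selected. The last survivor is selected.

We list simultaneous eliminations in some order. Let $n_r$ be the number of stages completed when the number of survivors falls from $r$ to $r-1$, and put $n_1=n_2$. Then

$$n_k\le n_{k-1}\le\dots\le n_2=n_1, \tag{2.1}$$

and the total number of observations is $\sum_{r=1}^kn_r$. We call $\mathbf n=(n_r)$ the *schedule*. In general it is random. Both of our bounds involve

$$\Gamma(\mathbf n)=\frac{k}{(k-1)n_k}+\sum_{r=2}^{k-1}\frac1{r(r-1)n_r}. \tag{2.2}$$

Put $b_1=b_2=1/2$ and $b_r=\{r(r-1)\}^{-1/2}$ for $r\ge3$. Writing $x^+=\max(x,0)$, let $b>0$ solve $\sum_{r=1}^k(b^2-b_r^2)^+=1+1/k$, and define

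$$\beta_r=\max(b,b_r),\qquad s_k=\sum_{r=1}^k\beta_r. \tag{2.3}$$

For $k\le8$ we have $b^2=2/k\ge b_1^2$, so $s_k^2=2k$. For $k\ge8$ and $m$ as in (1.1), the value $b^2=(1+1/m)/(k-m)$ satisfies $b_{m+1}<b\le b_m$ and solves the equation. This gives (1.1).

**LEMMA 2.1.** *For positive real numbers satisfying* (2.1), $\ \Gamma(\mathbf n)\sum_{r=1}^kn_r\ge s_k^2$. *Equality holds if $n_r$ is proportional to $\beta_r$.*

*Proof.* By (2.2) and the definition of $b$,

$$\Gamma(\mathbf n)=\frac{1+1/k}{n_k}+\sum_{r=1}^k\frac{b_r^2}{n_r}=\sum_{r=1}^k\Big\{\frac{(b^2-b_r^2)^+}{n_k}+\frac{b_r^2}{n_r}\Big\}\ \ge\ \sum_{r=1}^k\frac{\beta_r^2}{n_r}.$$

Now apply the Cauchy–Schwarz inequality. Both steps are equalities when $n_r$ is proportional to $\beta_r$, because $\beta_r=\beta_k$ whenever $b>b_r$. ∎

### 2.2 *A Lower Bound for the Maximum Sample Size*

Call the event $\{\mu_J\le\max_i\mu_i-\delta\}$ an *error*. To bound its probability from below, we run the procedure on artificial data whose means change during the experiment. Changes of measure with varying means are also used in [13]. Let $I_t$ be the index of the population on which observation $t$ is taken.

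**LEMMA 2.2.** *Consider a procedure of size $N\ge1$. Suppose that observation $t$ is assigned a number $x_t\in[-K,K]$, determined by $I_t$, the earlier observations and any auxiliary randomization. Suppose also that $\Lambda\subset[-K,K]^k$ has at most $k!\,(N+1)^k$ elements, and that for every outcome some $\lambda\in\Lambda$ satisfies*

$$\max_i\lambda_i\ge\lambda_J+\delta,\qquad \tfrac12\sum_t(x_t-\lambda_{I_t})^2\le L. \tag{2.4}$$

*Then $\sup_\mu P_\mu(\text{error})\ge\exp(-L-C\sqrt N)$, where $C$ depends only on $k$ and $K$.*

*Proof.* Let $Q$ be the law under which observation $t$ equals $x_t+\xi_t$, with the $\xi_t$ independent $N(0,1)$. The likelihood ratio of the observed data is given by

$$\log\frac{dP_\lambda}{dQ}=-\tfrac12\sum_t(x_t-\lambda_{I_t})^2+\sum_t(\lambda_{I_t}-x_t)\xi_t. \tag{2.5}$$

For all $\lambda\in\Lambda$ the last sum is bounded in absolute value by

$$U=K\sum_i\Big|\sum_{t:I_t=i}\xi_t\Big|+\Big|\sum_tx_t\xi_t\Big|.$$

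The sums over $t$ are martingales with at most $N$ terms, so $E_QU\le K(k+1)\sqrt N$. Hence $U\le2K(k+1)\sqrt N$ with $Q$-probability at least $1/2$. Partition the outcomes according to the first $\lambda\in\Lambda$ which satisfies (2.4). This gives

$$\sum_{\lambda\in\Lambda}P_\lambda(\text{error})\ge\tfrac12\exp\{-L-2K(k+1)\sqrt N\},$$

and the result follows on dividing by $|\Lambda|$. ∎

**THEOREM 2.3.** *Every VT elimination procedure of size $N$ has*

$$\sup_\mu P_\mu(\text{error})\ \ge\ \exp\Big\{-\frac{N\delta^2}{2s_k^2}-C\sqrt N\Big\},$$

*where $C$ depends only on $k$ and $\delta$.*

*Proof.* Put $\gamma=s_k^2/N$ and $\theta=\delta/\gamma$. We verify (2.4) with $L=\delta^2/(2\gamma)$. All observations in stage $n$ are assigned the same number $x(n)$, and $x(n)=0$ as long as all $k$ populations survive. Let $\Pi_j$ be the first population eliminated.

If $n_k<1/\gamma$, continue with $x(n)=0$. Take $\lambda_j=\delta$ and all other $\lambda_i=0$. Then (2.4) holds, since $n_k\delta^2/2\le L$.

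If $n_k\ge1/\gamma$, we make the survivors decline together. Let $r(n)$ be the number of populations sampled in stage $n$, and let $\bar x(n)$ be the average of $x(1),\dots,x(n)$. For $n\ge n_k$ put

$$\rho(n)=\sum_{p=n_k+1}^{n}\frac1{r(p)\,p(p-1)},$$

and choose $x(n)$ so that $\bar x(n)=-\theta\min\{\rho(n),\gamma\}$. This number is known before stage $n$ is observed. For $n>n_k$ the decrement $d(n)=\bar x(n-1)-\bar x(n)$ satisfies $0\le d(n)\le\theta/\{r(n)n(n-1)\}$, so $|x(n)|\le\delta+\theta/n_k\le2\delta$.

Stage $n$ increases the within-population sum of squares of the assigned numbers by $r(n)n(n-1)d(n)^2\le\theta d(n)$. At the end this sum of squares is therefore at most $\theta^2\rho$, where $\rho=\min\{\rho(n_2),\gamma\}$.

Let $u=1/n_k+1/n_2$. By (2.2) and Lemma 2.1,

$$u+\rho(n_2)=\frac1{n_k}+\frac1{n_2}+\sum_{r=2}^{k-1}\frac1r\Big(\frac1{n_{r+1}}-\frac1{n_r}\Big)=\Gamma(\mathbf n)\ge\gamma .$$

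Thus $u\ge\gamma-\rho\ge0$, whichever schedule the procedure has followed.

The assigned numbers average $0$ on $\Pi_j$ and $-\theta\rho$ on $\Pi_J$. Take

$$\lambda_j=\frac{\theta(\gamma-\rho)}{n_ku},\qquad\lambda_J=-\theta\rho-\frac{\theta(\gamma-\rho)}{n_2u},$$

and let every other $\lambda_i$ be the average of the numbers assigned to $\Pi_i$. Then $\lambda_j-\lambda_J=\delta$ and

$$\sum_t(x_t-\lambda_{I_t})^2\le\theta^2\rho+\frac{\theta^2(\gamma-\rho)^2}{u}\le\theta^2\gamma=2L .$$

The vector $\lambda$ lies in $[-\delta,\delta]^k$ and depends only on the schedule and the order of elimination, so Lemma 2.2 applies. ∎

### 2.3 *Procedures Attaining the Bound*

Fix a schedule of positive integers in advance.

*Elimination Rule.* For $r=k,k-1,\dots,2$, when each of the $r$ survivors has $n_r$ observations, eliminate the one with the smallest sample mean.

This is the successive rejects rule of [1] with a general schedule, as in Imbens, Qin and Wager [9]. The analyses in [9], [12] and [15] bound the probability that the best population is eliminated. Under PCS2 that event need not be an error, and we must follow the losses that accumulate afterwards. We do so through the average true mean of the survivors, whose successive losses are bounded by orthogonal contrasts.

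**THEOREM 2.4.** *For every fixed schedule and every $\mu$,*

$$P_\mu(\text{error})\le k!\,\exp\{-\delta^2/(2\Gamma(\mathbf n))\}.$$

*Proof.* Regard an infinite sequence of observations as available on each population. Let $\xi_i(n)$ be the mean of the first $n$ observations on $\Pi_i$, minus $\mu_i$. For a set $S$ of indices, let $\mu(S)$ and $\xi(S;n)$ be the averages of $\mu_i$ and $\xi_i(n)$ over $S$. Let $\Pi_j$ have the largest mean.

Fix one of the $k!$ orders of elimination, with sets of survivors $S_k\supset\dots\supset S_1=\{J\}$. We may suppose $J\ne j$, so that $S_t\setminus S_{t-1}=\{j\}$ for some $t\ge2$. If this order occurs, then $\Pi_j$ has the smallest sample mean in $S_t$ after $n_t$ stages. Hence

$$\mu_j-\mu(S_{t-1})\le\xi(S_{t-1};n_t)-\xi_j(n_t).$$

Also, removing the smallest sample mean cannot lower the average of the sample means, so

$$\mu(S_r)-\mu(S_{r-1})\le\xi(S_{r-1};n_r)-\xi(S_r;n_r)\qquad(2\le r<t).$$

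Adding these inequalities gives $\mu_j-\mu_J\le Z$, where $Z$ is the sum of the right sides.

For the fixed order, $Z$ is unconditionally normal with mean zero. Its terms are Helmert contrasts, with mutually orthogonal coefficient vectors. The covariance of $\xi_i(n)$ and $\xi_{i'}(n')$ is $1/\max(n,n')$ if $i=i'$ and zero otherwise. The terms are therefore uncorrelated, and $Z$ has variance

$$\Gamma_t=\frac{t}{(t-1)n_t}+\sum_{r=2}^{t-1}\frac1{r(r-1)n_r}.$$

Since $\Gamma_{t+1}-\Gamma_t=(1+1/t)(1/n_{t+1}-1/n_t)\ge0$, we have $\Gamma_t\le\Gamma_k=\Gamma(\mathbf n)$. An error with this order requires $Z\ge\delta$. Summing the normal tail bound over the orders proves the theorem. ∎

Let $N_{VT}(\varepsilon)$ be the least size of a VT elimination procedure satisfying PCS2.

**COROLLARY 2.5.** *For every $k\ge2$, the schedule*

$$n_r=\big\lceil 2s_k\beta_r(a+\log k!)/\delta^2\big\rceil \tag{2.6}$$

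*satisfies* PCS2, *and $\delta^2N_{VT}(\varepsilon)/a\to2s_k^2$ as $\varepsilon\to0$.*

*Proof.* By the equality case of Lemma 2.1, the schedule has $\Gamma(\mathbf n)\le\delta^2/\{2(a+\log k!)\}$. Its size is at most $2s_k^2(a+\log k!)/\delta^2+k$. Apply Theorems 2.3 and 2.4. ∎

For $k\le8$ the schedule is that of a single-stage procedure. For larger $k$ it discards all but $m\approx\sqrt k$ populations at once and then removes the rest one at a time. The proportions $\beta_r/s_k$ do not depend on $\delta$ or $\varepsilon$.

### 2.4 *Behaviour of the Constant*

Define

$$\kappa=\sum_{r=3}^\infty\Big(b_r-\log\frac r{r-1}\Big)\approx0.005 .$$

Since $\log\{r/(r-1)\}=2\operatorname{arsinh}(b_r/2)$, each term lies between $0$ and $b_r^3/24$. Hence $0<\kappa\le b_3/48<0.01$.

**LEMMA 2.6.** (i) *As $k\to\infty$, $\ s_k=\sqrt k+1+\frac12\log(k/4)+\kappa+o(1)$.*

(ii) *If $k\ge8$ and $x=\sqrt{k+1}-1$, then $s_k\le x+2+\log(x/2)+\kappa$.*

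*Proof.* In (1.1), $m=\sqrt k+O(1)$. So $(k-m)(m+1)/m=k+O(1)$, and the sum is $\log(m/2)+\kappa+o(1)$. This proves (i).

For (ii), apply Lemma 2.1 to $n_r=\max(b_r,1/x)$. Let $l$ be the number of indices with $b_r\ge1/x$, so that $2\le l<k$. Then

$$2s_k\le\Gamma(\mathbf n)+\sum_rn_r=x\Big(1+\frac1l\Big)+\frac{k-l}{x}+2\sum_{r=1}^lb_r .$$

With $k=x^2+2x$ and $t=\log(x/l)$, this reads

$$s_k\le x+2+\log(x/2)+\sum_{r=3}^l\Big(b_r-\log\frac r{r-1}\Big)+(\sinh t-t).$$

Since $b_{l+1}<1/x$, we have $t<\frac12\log(1+1/l)$. The last term is therefore at most half the term $r=l+1$ of the series for $\kappa$. ∎

## III. CLOSED PROCEDURES WITH UNRESTRICTED ADAPTIVE SAMPLING

### 3.1 *A Lower Bound for All Procedures*

We now allow each observation to be allocated to any population, on the basis of all earlier data. By adding observations which are ignored, we may assume that a procedure of size $N$ takes exactly $kn$ observations, where $n=\lceil N/k\rceil$. From here on $n_i$ denotes the final number of observations on $\Pi_i$.

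In the artificial data a population starts to decline as soon as it has had more than its equal share $n$. The rate of decline is chosen so that every excess observation adds approximately the same amount to the within-population sum of squares.

**THEOREM 3.1.** *For $k\ge5$,*

$$\underline c_k\ \ge\ \ell_k=\max_{\tau\ge2}\ \frac{2k(\sqrt{k-1}+\tau)^2}{k-1+4e^{\tau-2}}. \tag{3.1}$$

*Proof.* Fix $\tau\ge2$ and put $q=\sqrt{k-1}$, $\theta=\delta/(q+\tau)$ and $H=4e^{\tau-2}$. Let $\zeta(w)=0$ for $w\le1$ and $\zeta(w)=-1-\log w$ for $w>1$. Assign the number $\theta\zeta(p/n)$ to the $p$th observation on each population. Differentiation shows that, for every real $c$,

$$\int_0^w\{\zeta(y)-c\}^2dy=(w-1)^++w(c+\log^+w)^2. \tag{3.2}$$

Put $w_i=n_i/n$ and $E=\sum_i(w_i-1)^+=\sum_i(1-w_i)^+$. Among the populations other than $\Pi_J$, let $\Pi_j$ have the fewest observations. Take

$$\lambda_j=\theta q,\qquad\lambda_J=-\theta\max(\tau,\log^+w_J),\qquad\lambda_i=-\theta\log^+w_i\quad(i\ne j,J).$$

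Then $\lambda_j-\lambda_J\ge\delta$. Since $\zeta$ is monotone and bounded on $[0,k]$, (3.2) gives, uniformly over outcomes,

$$\sum_t(x_t-\lambda_{I_t})^2=n\theta^2F+O(1),$$

where

$$F=E+w_j(q+\log^+w_j)^2+w_J\{(\tau-\log^+w_J)^+\}^2 .$$

We show that $F\le q^2+H$. The maximum of $w(\tau-\log w)^2$ on $[1,e^\tau]$ is $H$, and in particular $H\ge\tau^2\ge4$. With $d=(1-w_J)^+$, the last term of $F$ is therefore at most $(1-d)H$.

Suppose first that $w_j\le1$. The shortfalls $(1-w_i)^+$ for $i\ne J$ add to $E-d$, so $w_j\le1-(E-d)/q^2$. Hence $F\le q^2+d+(1-d)H\le q^2+H$.

If $w_j>1$, then $E=d$ and $w_j\le1+d/q^2$, so

$$F\le d+(1+d/q^2)(q+d/q^2)^2+(1-d)H .$$

The right side is convex in $d\in[0,1]$ and equals $q^2+H$ at $d=0$. At $d=1$ it equals $q^2+2+(2/q+q^{-4})(1+q^{-2})$, which is less than $q^2+4$ because $q\ge2$.

Thus Lemma 2.2 applies with $L=n\theta^2(q^2+H)/2+O(1)$. PCS2 requires $L+C\sqrt{kn}\ge a$, and (3.1) follows. ∎

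Taking $\tau=2+\log(q/2)$, for which $H=2q$, we obtain as $k\to\infty$

$$(\underline c_k/2)^{1/2}\ge(q+\tau)\{1-1/q+O(1/k)\}=\sqrt k+1+\tfrac12\log(k/4)+o(1). \tag{3.3}$$

This differs from the expansion of $s_k$ only by $\kappa$. We show next that adaptive sampling removes the difference.

### 3.2 *Procedures for Many Populations*

A *scheme* requests a bounded number of batches, one at a time. Batch $p$ has a population $i(p)$ and a weight $h_p>0$, both chosen from the values of the earlier batches. It returns a real value $y_p$. Let $w_i$ be the total weight on $\Pi_i$ and $\bar y_i$ the weighted mean of its values. Define

$$R=\tfrac14\sum_ph_p(y_p-\bar y_{i(p)})^2,\qquad A_{ij}=\bar y_j-\bar y_i+\frac1{w_i}+\frac1{w_j}-R\quad(i\ne j).$$

A batch which takes a population from weight $w$ to weight $w'$, and moves its mean by $\Delta$, increases $R$ by

$$\frac{\Delta^2}{4(1/w-1/w')}. \tag{3.4}$$

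Completing the square gives

$$A_{ij}=\sup_\lambda\Big\{\lambda_j-\lambda_i-\tfrac14\sum_ph_p(y_p-\lambda_{i(p)})^2\Big\}. \tag{3.5}$$

In particular, $A_{ij}$ never increases when a batch is added.

**LEMMA 3.2.** *Let $A>0$. Suppose that, for all real batch values, a scheme uses total weight at most $W$ and ends with an index $J$ such that $A_{Jj}\le A$ for all $j\ne J$. Then $(\bar c_k/2)^{1/2}\le(A+W)/2$.*

*Proof.* Let the scheme use at most $B$ batches. For $M>0$, let batch $p$ consist of $\lceil Mh_p\rceil$ observations, with mean $\bar X_p$, and put $y_p=2A\bar X_p/\delta$. The resulting procedure has size at most $MW+B$. If it makes an error, then (3.5) with $\lambda=2A\mu/\delta$ gives

$$\sum_p\lceil Mh_p\rceil(\bar X_p-\mu_{i(p)})^2\ge M\delta^2/A .$$

As in JJT's multistage procedures, each batch is specified before it is observed. So each standardized batch mean is $N(0,1)$ given the past, and the left side is stochastically no larger than $\chi^2_B$. The error probability is at most $\exp\{-M\delta^2/(2A)+O(\log M)\}$, uniformly in $\mu$. Hence $\bar c_k\le2AW\le(A+W)^2/2$. ∎

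The main task of our scheme is to find a population whose mean remains nearly the highest after heavy sampling. Let $k$ be large, and put $w_0=k^{-1/2}$ and $h=(\frac12-w_0)/k$. On the grid $w_0,w_0+h,\dots,\frac12$ define

$$\psi(w_0)=0,\qquad\psi(w+h)=\psi(w)+\frac h{\sqrt{w(w+h)}}.$$

Then

$$\Psi:=\psi(\tfrac12)\le\log\frac1{2w_0}+\frac h{w_0}=\tfrac12\log(k/4)+o(1). \tag{3.6}$$

*Search with Parameter $v>0$.* Suppose that all weights lie on the grid, and give $\Pi_i$ the score $\bar y_i+2v\psi(w_i)$. A *run* begins with a population of largest score and gives it batches of weight $h$. As soon as its score is below its value at the beginning of the run, the run is *completed* and a new one begins. The search *succeeds*, and stops, when the population in the current run has weight $\frac12$ and its score is not below its value at the beginning of that run. This may happen before the run has used a batch. No weight ever exceeds $\frac12$.

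The next lemma shows that weight spent on unsuccessful candidates is recovered through $R$.

**LEMMA 3.3.** *Suppose that a search has used weight $T$ and has increased $R$ by $R'$. Then*

(i) $R'\ge v^2(T-\frac12)^+$;

(ii) *if it has succeeded with $\Pi_J$, there is a number $Y\ge\max_{j\ne J}\bar y_j$ with $Y-\bar y_J\le2v\Psi$. If $v\le2$, this number also satisfies $Y-\bar y_J-R'\le2v\Psi-v^2T$.*

*Proof.* Consider a run which has used $p\ge1$ batches. Let $\phi_r$ be the change in score after $r$ of them, so that $\phi_0=0$ and $\phi_r\ge0$ for $r<p$. Let $\omega_r$ be the geometric mean of the population's weights before and after batch $r$. By (3.4) this batch increases $R$ by

$$\frac{\omega_r^2}{4h}\Big(\phi_r-\phi_{r-1}-\frac{2vh}{\omega_r}\Big)^2\ge v^2h-v\omega_r(\phi_r-\phi_{r-1}).$$

Summing by parts, we see that the run increases $R$ by at least

$$v^2ph-v\omega_p\phi_p+v\sum_{r=1}^{p-1}(\omega_{r+1}-\omega_r)\phi_r\ \ge\ v^2ph-v\omega_p\phi_p .$$

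A completed run has $\phi_p<0$, and the last run uses weight at most $\frac12$. This proves (i).

For (ii), let $Y$ be the score of $\Pi_J$ at the beginning of the last run, and let $\phi\ge0$ be its subsequent increase. Then $Y$ is at least every other score, and so at least every other mean. Also $Y=\bar y_J+2v\Psi-\phi$, and $R'\ge v^2T-v\phi/2$ because $\omega_p\le\frac12$. Both assertions follow. ∎

**THEOREM 3.4.** *As $k\to\infty$, both $(\underline c_k/2)^{1/2}$ and $(\bar c_k/2)^{1/2}$ equal*

$$\sqrt k+1+\tfrac12\log(k/4)+o(1).$$

*Proof.* The lower bound is (3.3). For the upper bound put

$$t=k^{1/5},\qquad\eta=1/\log k,\qquad v_1=1+\eta^2,\qquad v_2=k^{1/6}.$$

We construct a scheme which, for all large $k$, satisfies the conditions of Lemma 3.2 with

$$W=\sqrt k+t+o(1),\qquad A=\sqrt k-t+2+2v_1\Psi+\eta+t^2/\sqrt k .$$

By (3.6) this proves the theorem.

*Step 1.* Give each population a batch of weight $w_0$. This uses weight $\sqrt k$.

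*Step 2.* Carry out a search with parameter $v_1$, abandoning it if the weight it has used reaches $t/2$ without success. In that case carry out a second search with parameter $v_2$, abandoning it if the weight it has used reaches $t/4$ without success. Let $T\le3t/4+2h\le t$ be the total weight used in this step.

If both searches are abandoned, Lemma 3.3(i) gives $R\ge k^{1/3}(t/4-\frac12)\ge2\sqrt k$. Stop and select a population $\Pi_J$ of largest mean. Then $A_{Jj}\le2\sqrt k-R\le0$.

Otherwise a search succeeds with some $\Pi_J$, of weight $\frac12$. With $Y$ as in Lemma 3.3, and with $R_2$ the value of $R$ at the end of Step 2, we have

$$Y-\bar y_J-R_2\le2v_1\Psi-T. \tag{3.7}$$

For the first search this follows from part (ii) of the lemma. For the second, part (i) applied to both searches gives $R_2\ge T-1+\eta^2(t-1)$, while $Y-\bar y_J\le2v_2\Psi=o(\eta^2t)$.

*Step 3.* Put $w_*=w_0+(t-T)/k$. Bring each population of smaller weight up to $w_*$ with a single batch. This uses weight at most $t-T$ and does not involve $\Pi_J$. We have

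$$\frac1{w_0}-\frac1{w_*}\le t,\qquad\frac1{w_*}\le\sqrt k-(t-T)+\frac{t^2}{\sqrt k}. \tag{3.8}$$

Call a population *exceptional* if this batch raises its mean by more than $\eta$. By (3.4) and (3.8), each such batch increases $R$ by at least $\eta^2/(4t)$.

If at least $4t^2/\eta^2+1$ populations are exceptional, stop and select $\Pi_J$. For any $j\ne J$, the Step 3 batches on populations other than $\Pi_j$ have lowered $A_{Jj}$ by at least $t$, and a batch on $\Pi_j$ cannot raise it. By (3.7),

$$A_{Jj}\le Y-\bar y_J+\sqrt k+2-R_2-t\le A .$$

*Step 4.* Otherwise give each exceptional population one more batch, of weight $3w_0$. This uses weight $O(t^2\eta^{-2}k^{-1/2})=o(1)$. Let $i$ maximize $\bar y_i+1/w_i$.

If $i=J$ or $\Pi_i$ is exceptional, select $\Pi_i$. Then $w_i\ge4w_0$, and for all $j\ne i$,

$$A_{ij}\le2/w_i\le\sqrt k/2\le A.$$

In the remaining case select $\Pi_J$. Here $\bar y_i\le Y+\eta$ and $w_i\ge w_*$. By (3.7) and (3.8), for all $j\ne J$,

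$$A_{Jj}\le A_{Ji}\le Y+\eta-\bar y_J+\frac1{w_*}+2-R_2\le A .\qquad∎$$

### 3.3 *Three, Four and Five Populations*

For these values of $k$ a VT elimination procedure is optimal among all procedures to within a bounded number of observations.

**THEOREM 3.5.** *For $k=3,4,5$ and fixed $\delta$, both $N^*(\varepsilon)$ and $N_{VT}(\varepsilon)$ equal*

$$\frac{4k}{\delta^2}\Big(a-\frac{k-1}2\log a\Big)+O(1)\qquad\text{as }\varepsilon\to0 .$$

For Bechhofer's procedure the corresponding expression has $\frac12\log a$ in place of $\frac{k-1}2\log a$.

*Proof.* It suffices to show that, in either class, the least worst-case error probability at size $kn$ lies between two positive multiples of $n^{-(k-1)/2}e^{-n\delta^2/4}$ for large $n$.

*Lower Bound.* Put $u=\frac13,\frac12,\frac59$ for $k=3,4,5$ respectively. Let $Q$ be the law under which the first $n$ observations on each population have mean $0$ and all later ones have mean $-u\delta/2$. Put $e_i=(n_i-n)^+$, $d_i=(n-n_i)^+$ and $E=\sum e_i=\sum d_i$. Among the populations other than $\Pi_J$, let $\Pi_j$ have the fewest observations. Take $\lambda_J=-\delta/2$, $\lambda_j=\delta/2$ and all other $\lambda_i=0$. Then

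$$\sum_t(x_t-\lambda_{I_t})^2=\frac{\delta^2}4(2n+F),\qquad F=u^2E+(1-2u)e_J-d_J+(1+2u)e_j-d_j .$$

If $E=0$ then $F=0$. If $E>0$ there are three cases.

(1) Only $\Pi_J$ has an excess. Then $e_J=E$ and $d_j\ge E/(k-1)$, so $F/E\le(1-u)^2-1/(k-1)$.

(2) All other populations have an excess. Then $d_J=E$ and $e_j\le E/(k-1)$, so $F/E\le u^2-1+(1+2u)/(k-1)$.

(3) Some but not all of the other populations have an excess. Then $e_j=0$ and $d_j\ge(E-d_J)/(k-2)$, so $F/E\le\max\{u^2,(1-u)^2\}-1/(k-2)$.

The largest of these bounds is $-\frac1{18}$, $-\frac1{12}$ and $-\frac2{81}$ for $k=3,4,5$ respectively. Thus $F\le-E/50$ always.

Let $V_i(p)$ be the sum of the first $p$ potential observations on $\Pi_i$, centred under $Q$. Put $\alpha=\delta/800$, and let $\Omega$ be the event that, for all $i$ and all $p\ge0$,

$$|V_1(n)|\le\sqrt n,\qquad|V_i(n)-V_1(n)|\le1,\qquad|V_i(p)-V_i(n)|\le K+\alpha|p-n| .$$

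The first two conditions hold with probability at least a positive multiple of $n^{-(k-1)/2}$. Condition on values of the $V_i(n)$ which satisfy them. For large $n$, $V_i(p)-V_i(n)$ is then normal, with variance at most $|p-n|$ and with mean at most $\alpha|p-n|/2$ in absolute value. The third condition therefore fails with conditional probability at most $4ke^{-K\alpha/2}\sum_{d\ge1}e^{-\alpha^2d/8}$. Fix $K$ so that this is below $\frac12$. Then $Q(\Omega)$ is at least a positive multiple of $n^{-(k-1)/2}$.

On $\Omega$ the last sum in (2.5) is

$$\frac\delta2\Big[V_j(n_j)-V_J(n_J)+u\sum_{i:n_i>n}\{V_i(n_i)-V_i(n)\}\Big]\ge-\delta(1+kK+2\alpha E).$$

Since $-\delta^2F/8\ge\delta^2E/400=2\delta\alpha E$, we have $dP_\lambda/dQ\ge\exp\{-n\delta^2/4-\delta(1+kK)\}$ on $\Omega$. Partition the outcomes according to $(J,j)$. The error probabilities at the $k(k-1)$ possible vectors $\lambda$ then add to at least $Q(\Omega)\exp\{-n\delta^2/4-\delta(1+kK)\}$, as required.

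*Upper Bound.* Let $S_i(s)$ be the sum of the first $s$ observations on $\Pi_i$. Sample all populations until the first stage $s\ge1$ at which the range of the $S_i(s)$ is at least $4\delta(n-s)$. Put $d=n-s\ge0$ and eliminate the population with the smallest sum. Take $d'=\lfloor kd/(k-1)\rfloor$ further observations on each survivor, and select the survivor with the largest sum. This is a VT elimination procedure of size $kn$.

Fix $s$ and $d=n-s$. A first elimination at stage $s$ requires the event $G_d$ that the range at stage $s-1$ is below $4\delta(d+1)$. By conditioning on $S_1(s-1)$ we see that, under any means,

$$P(G_d)\le p_d:=\min\big[1,\{4\delta(d+1)/\sqrt{s-1}\}^{k-1}\big],$$

with $p_d=1$ if $s=1$. If $\mu_j-\mu_i\ge\delta$ and $r\ge s$, then

$$P_\mu\{G_d,\ S_i(r)-S_j(r)\ge y\}\le p_d\exp(-r\delta^2/4-\delta y/2). \tag{3.9}$$

To see this, bound the indicator of the second event by $\exp[\delta\{S_i(r)-S_j(r)-y\}/2]$. Absorbing the random factor into the measure only shifts $\mu_i$ and $\mu_j$, and its normalizing constant is at most $e^{-r\delta^2/4}$.

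Let $\Pi_j$ have the largest mean. An error with first elimination at stage $s$ falls under one of three cases.

(1) $\Pi_j$ survives the first elimination, or $d=0$. Then $S_J(r)\ge S_j(r)$ at $r=s+d'\ge n-1+d/(k-1)$, and (3.9) applies with $y=0$.

(2) Some $i$ with $\mu_j-\mu_i\ge\delta$ has $S_i(s)-S_j(s)\ge2\delta d$. Then (3.9) applies with $r=s$ and $y=2\delta d$.

(3) Neither of these holds. Then $\Pi_j$ is eliminated first, and the leader $\Pi_l$ at stage $s$ has $S_l(s)-S_j(s)\ge4\delta d$. Since case (2) fails, $\mu_l>\mu_J$ and $0\le S_J(s)-S_j(s)<2\delta d$. So $\Pi_J$ must gain at least $2\delta d$ on $\Pi_l$ in the next $d'\le2d$ stages. This has probability at most $e^{-d\delta^2/2}$, independently of the first $s$ stages. Combine this with (3.9) for $r=s$ and $y=0$.

Summing over the choices of indices and over $d$, we bound the error probability by

$$Ce^{-n\delta^2/4}\sum_{d=0}^{n-1}p_d\exp\Big\{-\frac{d\delta^2}{4(k-1)}\Big\}=O\big(n^{-(k-1)/2}e^{-n\delta^2/4}\big),$$

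uniformly in $\mu$. ∎

### 3.4 *The Efficiency of Vector at a Time Sampling*

We can now prove (1.2). Only its last inequality remains.

**THEOREM 3.6.** *For every $k\ge2$, $\ 2s_k^2\le1.04\,\underline c_k$.*

*Proof.* For $k=2$, Lemma 2.2 with $x_t=0$ and $\lambda=\pm(\delta/2,-\delta/2)$ gives $\underline c_2\ge8=2s_2^2$. Theorem 3.5 covers $k=3,4,5$. Taking $\tau=2$ in (3.1) gives $\ell_6>23.9$ and $\ell_7>27.7$, while $2s_6^2=24$ and $2s_7^2=28$.

Let $k\ge8$ and $x=\sqrt{k+1}-1\ge2$. Put

$$S=x+2.01+\log(x/2),\qquad g=0.99-\frac1{x+0.82},\qquad z=\frac{2x-1}{x^2+2x}.$$

Lemma 2.6 gives $s_k\le S$. Since $\sqrt{k+1}+\sqrt{k-1}\ge2x+1.64$, we have $\sqrt{k-1}\ge x+1-1/(x+0.82)$. The choice $\tau=2+\log(x/2)$ in (3.1) therefore gives $\ell_k\ge2(S+g)^2/(1+z)$. It remains to show that $1+z\le1.04(1+g/S)^2$.

The quadratic $1.04(0.99+0.43z)^2-(1+z)$ has negative discriminant. So it is enough to prove $g/S\ge0.43z-0.01$. The tangent to the logarithm at $x=3$ gives $\log(x/2)\le x/3-0.59$. Hence $S\le\frac43(x+1.07)$ and

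$$\frac gS\ge\frac{0.7425x-0.1425}{x^2+1.89x+0.88}.$$

After clearing denominators, the assertion that the right side is at least $0.43z-0.01$ becomes

$$0.01x^2(x-3.93)^2+(0.039251x^2-0.2115x+0.3784)\ge0 .$$

This holds because the last quadratic also has negative discriminant. ∎

Table I compares the constants. Its entries are evaluations of the formulae above. The unrestricted constants $\underline c_k$ and $\bar c_k$ lie between the third and fourth columns.

**Table I.** *Sample sizes in units of $\delta^{-2}\log(1/\varepsilon)$, as $\varepsilon\to0$*

| $k$ | Single stage, $4k$ | Optimal VT elimination, $2s_k^2$ | Lower bound for all procedures, $\ell_k$ | Optimal ASN at equal means, $2(\sqrt{k-1}+1)^2$ |
|---|---|---|---|---|
| 5 | 20 | 20 | 20 | 18 |
| 8 | 32 | 32 | 31.6 | 26.6 |
| 10 | 40 | 39.9 | 39.0 | 32 |
| 20 | 80 | 76.1 | 73.7 | 57.4 |
| 50 | 200 | 171.8 | 167.2 | 128 |
| 100 | 400 | 316 | 309 | 240 |
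| 1000 | 4000 | 2502 | 2491 | 2126 |

At $k=10$, the value used in JJT's simulations, adaptive sampling saves 20 per cent of the single-stage sample size on average at equal means. Less than 2.5 per cent can be saved with certainty. As $k$ grows the certain saving tends to one half, although by Theorem 3.4 the constant for the size exceeds that for the ASN by $2\sqrt k\log(k/4)+o(\sqrt k)$.

Almost all of the certain saving is obtained with VT sampling. By Lemma 2.6 and Theorem 3.4, unrestricted sampling lowers the constant $2s_k^2$ by $(4\kappa+o(1))\sqrt k$. This is positive for large $k$, but it is a fraction of only about $0.01/\sqrt k$ of the whole.

All of these comparisons let $\varepsilon\to0$ first. The schedule (2.6) satisfies PCS2 for every $\varepsilon$, but the term $\log k!$ makes it conservative, and we make no claim about its efficiency at moderate error probabilities.
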